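# A Short Proof of the f-Divergence Bound on the Classification Error Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that decides with a model distribution exceeds the Bayes error by an amount $\Delta$, the error mismatch. Nussbaum-Thom, Beck, Alkhouli, Schlüter and Ney found that every f-divergence between the true and the model distribution is at least $\frac12(f(1+\Delta)+f(1-\Delta))$, and that this bound is tight.

We give a proof of a few lines. The model is written as the average of two distributions under which the likelihood ratio has means $1+\Delta$ and $1-\Delta$, and Jensen's inequality is applied to each. With the usual conventions, the same computation covers zero probabilities. We also verify the equality cases. One of them needs a condition absent from the original statement: its two classes must have the same observation distribution. The proof of the bound applies unchanged to any loss with values in $[0,1]$.

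**Index Terms:** error mismatch, f-divergence, Jensen's inequality, Bayes decision rule.

## 1. Introduction

Statistical models in speech and language processing are usually trained and compared through divergences, whereas the resulting classifiers are judged by their error rate. The main theorem of Nussbaum-Thom et al. [1] links the two. For each f-divergence, it gives the smallest value compatible with a given excess over the Bayes error.

The proofs known to us have two stages. They first reduce the problem to a pair of distributions on two points. They then show, by further convexity estimates, that the worst two-point model is the uniform one. In this work, the model is split into two parts of equal mass from the outset, so the second stage disappears. The split is given by a formula that is valid for all observations, so no relabeling of classes and no distinction of cases is needed either.

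Section 2 fixes the notation and reviews the existing proofs. Section 3 states the theorem, and Section 4 proves it. Section 5 examines the equality condition, Section 6 treats string classes, and Section 7 concludes.

## 2. Existing Bounds and Proofs

Let $pr(x,c)$ be the true distribution and $q(x,c)$ the model, for observations $x\in\mathcal X$ and classes $c$ in a finite or countable set $\mathcal C$. For discrete observations, integrals are to be read as sums. The two decision rules are

$$c_{pr}(x):=\operatorname*{argmax}_{c}\,pr(x,c),\qquad c_q(x):=\operatorname*{argmax}_{c}\,q(x,c),$$

with ties broken in any measurable way. Their error rates differ by

$$\Delta:=\int \big[pr(x,c_{pr}(x))-pr(x,c_q(x))\big]\,\mathrm dx\in[0,1].$$

Expectations over $(x,c)$ are written $E_{pr}$ and $E_q$.

Ney [2] bounded $\Delta$ by the variational distance and by the Kullback-Leibler (KL) divergence. The tight bound for a general f-divergence $D_f$ (Definition 1 below) is from [1]. The proof there permutes the classes at each observation, integrates out the observation, and merges classes by the log-sum inequality. This first stage yields

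$$D_f(pr\|q)\ge\beta f\Big(\frac{\lambda}{\beta}\Big)+(1-\beta)f\Big(\frac{1-\lambda}{1-\beta}\Big),\qquad \beta\le\frac12\le\lambda=\frac{1+\Delta}{2}.\tag{1}$$

The second stage eliminates $\beta$, using two auxiliary masses and further log-sum inequalities. Observations on which the two rules agree are left out in [1]. According to [4], the complete proof, again by permutation, is due to Schlüter et al. [3].

The simplest published proof we know is that of Yang et al. [4], which avoids permutations by working at a single observation. It reaches the analogue of (1) by merging classes. It then eliminates $\beta$ by two comparisons of difference quotients of $f$ and a nonnegativity estimate. The passage to the joint distributions is a further step, carried out there for the KL divergence.

One can also obtain (1) from the data-processing inequality for $[0,1]$-valued random variables, as given by Gerchinovitz et al. [5, Corollary 2]. This shortens the first stage, but leaves the second.

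## 3. The f-Divergence Bound

**Definition 1** *For a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, the f-divergence is*

$$D_f(pr\|q):=\int\sum_c F(x,c)\,\mathrm dx,\qquad F(x,c):=q(x,c)\,f\Big(\frac{pr(x,c)}{q(x,c)}\Big).$$

Zero probabilities are handled as usual [6]: $f(0):=\lim_{u\to0^+}f(u)$, $\;0f(p/0):=p\lim_{u\to\infty}f(u)/u$, and $0\cdot\infty:=0$. The value $+\infty$ is allowed.

**Theorem 1** (Nussbaum-Thom et al. [1]) *For all $pr$, $q$ and $f$ as above,*

$$D_f(pr\|q)\ge\frac12\big(f(1+\Delta)+f(1-\Delta)\big).\tag{2}$$

*Equality holds if $q=pr$. For any two classes $c_1\ne c_2$ and any $\lambda\in[\frac12,1]$, it also holds in the limit $\epsilon\to0^+$ for the priors*

$$pr(c_1)=\lambda,\quad pr(c_2)=1-\lambda,\qquad q(c_1)=\tfrac12-\epsilon,\quad q(c_2)=\tfrac12+\epsilon\tag{3}$$

*and shared class-conditionals $q(x|c)=pr(x|c)$, provided that*

$$pr(x|c_1)=pr(x|c_2)\quad\text{for almost all }x.\tag{4}$$

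*In that case $\Delta=2\lambda-1$, so the bound is tight for every $f$ and every $\Delta\in[0,1]$.*

Inequality (2) and its tightness are exactly as in [1]. Condition (4) is not printed there, but Section 5 shows that the equality claim is false without it.

For example, $f(u)=-\log u$ turns (2) into the reversed KL bound of [1],

$$\Delta^2\le1-\exp(-2D_{\mathrm{KL}}(q\|pr)).$$

## 4. Proof of the f-Divergence Bound

Only one property of convex functions is needed.

**Jensen** If $w(x,c)\ge0$ is bounded and $E_q[w]=1$, then

$$\int\sum_c wF\,\mathrm dx\ge f\big(E_{pr}[w]\big).\tag{5}$$

For positive $q$, this is Jensen's inequality for the ratio $pr/q$ under the probability distribution $wq$. Its usual proof also covers zeros. Take any line $a+bu\le f(u)$. Then $a\,q+b\,pr\le F$ everywhere, where at zeros we let $u\to0$ or $u\to\infty$. Multiplying by $w$ and integrating shows that the left side of (5) is at least $a+bE_{pr}[w]$. Finally, $f$ is the supremum of these lines on $[0,\infty)$.

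**Proof of Theorem 1:** With the Kronecker delta $\delta$, put

$$s(x,c):=\delta(c,c_{pr}(x))-\delta(c,c_q(x)).$$

Each decision rule is optimal for its own distribution, so

$$E_q[s]\le0\le\Delta=E_{pr}[s].\tag{6}$$

Hence there is a $\theta\in[0,1]$ with $\theta E_q[s]+(1-\theta)\Delta=0$. The function

$$h:=\theta s+(1-\theta)\Delta$$

then satisfies $|h|\le1$, $E_q[h]=0$ and $E_{pr}[h]=\Delta$. Applying (5) to $w=1+h$ and to $w=1-h$ gives

$$2D_f(pr\|q)=\int\sum_c(1+h)F\,\mathrm dx+\int\sum_c(1-h)F\,\mathrm dx\;\ge\; f(1+\Delta)+f(1-\Delta),$$

which is (2).

The equality cases follow by substitution. If $q=pr$, both sides are zero. Under (3) and (4), the class $c_1$ is Bayes-optimal and the model decides for $c_2$, almost surely. Thus $\Delta=2\lambda-1$. The class-conditionals cancel in $pr/q$, and as $\epsilon\to0^+$,

$$D_f(pr\|q)=(\tfrac12-\epsilon)f\Big(\frac{\lambda}{\frac12-\epsilon}\Big)+(\tfrac12+\epsilon)f\Big(\frac{1-\lambda}{\frac12+\epsilon}\Big)\longrightarrow\frac{f(2\lambda)+f(2-2\lambda)}2.\tag{7}$$

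Here we use the continuity of $f$ on $(0,\infty)$; for $\lambda=1$, the second argument is $0$ for every $\epsilon$. The limit is the right side of (2). $\square$

Applying Jensen's inequality under two reweightings of $q$ is a known device. Guntuboyina uses it in [7, Theorem II.1], and his Corollary II.3 contains the expression $f(1+V)+f(1-V)$ for the total variation distance $V$. The device amounts to data processing [5], here with the variable $(1+h)/2$.

What we add is the choice of $h$. The weights $1\pm s$ would lead to (1). Mixing $s$ with its own true mean leaves that mean unchanged while moving the model mean to zero, so that $\beta=\frac12$ holds by construction.

## 5. The Equality Condition

This section explains condition (4) and is not needed for the proof above. Assume the priors (3) and shared class-conditionals, and write $r_i(x):=pr(x|c_i)$. The divergence is given by (7) for all $r_1$ and $r_2$, but the mismatch depends on them.

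**Counterexample** If $r_1$ and $r_2$ have disjoint supports, neither rule makes errors, so $\Delta=0$. For $\lambda=\frac34$ and $f(u)=u^2-1$, the left side of (2) tends to $\frac14$, while the right side is $0$.

**Necessity** If $f$ is strictly convex and $\lambda>\frac12$, equality in the limit forces (4).

To see this, fix $x$. If $r_1(x)>r_2(x)$, both rules choose $c_1$ for small $\epsilon$. Otherwise, the integrand of $\Delta$ is

$$\max\{\lambda r_1(x)-(1-\lambda)r_2(x),\,0\}\le(2\lambda-1)\,r_1(x).$$

Dominated convergence gives

$$\lim_{\epsilon\to0^+}\Delta\le(2\lambda-1)\int\min\{r_1,r_2\}\,\mathrm dx.$$

The right side of (2) is even and strictly convex in $\Delta$, and therefore strictly increasing on $[0,1]$. By (7), equality requires $\Delta\to2\lambda-1$. The last integral must then equal $1$, which is (4).

## 6. String Classes and General Losses

The proof of (2) uses only (6) and $|s|\le1$. Let $\mathcal C$ be finite, and let $L(c,c')\in[0,1]$ be the loss of deciding for $c'$ when $c$ is correct. Let $c_{pr}$ and $c_q$ minimize the expected loss under $pr$ and $q$, respectively. Then

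$$s(x,c):=L(c,c_q(x))-L(c,c_{pr}(x))$$

has both properties, with $\Delta:=E_{pr}[s]$ the excess expected loss. So (2) holds for this $\Delta$ as well.

For instance, the classes may be strings of length $N$, and $L$ the Hamming or Levenshtein distance divided by $N$. If the class-conditionals are shared, the left side of (2) is the f-divergence between the true language model and the one used for decisions. For the KL divergence and the Hamming loss, such an extension was obtained by Yang et al. [8] by averaging bounds over the positions.

## 7. Conclusion

The f-divergence bound on the error mismatch is the sum of two instances of Jensen's inequality, with weights $1+h$ and $1-h$. This choice of weights replaces the permutation, the merging of classes and the two-point estimates of the earlier proofs. It treats the joint distributions directly, including observations on which the two decision rules agree.
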